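\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\St}{\operatorname{St}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Trigonometric polynomial curves on the Stiefel manifold\\ with pointwise Euclidean interpolation error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolating orthonormal frames entry by entry gives a polynomial that leaves the Stiefel manifold. Charts and projections restore orthonormality, but the resulting curve is in general no longer a polynomial. We show that, for trigonometric polynomials in one variable, both properties can be had with essentially no loss of accuracy.

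Let $P$ be a real $(n\times p)$ trigonometric polynomial of degree $N$, where $n\ge3$ and $p\le n$, and suppose that $\delta(t)=\|I-P(t)^TP(t)\|_2\le\frac12$ for all $t$. We prove that for every $k\ge1$ there is a trigonometric polynomial with exactly orthonormal columns and degree at most $C^pkN$ whose distance from the polar factor of $P(t)$ is at most $\delta(t)^k$ at every $t$. The constant $C$ is absolute, and the order $kN$ is optimal. The same holds for complex frames with $p<n$.

As an application, every trigonometric polynomial within spectral distance $\frac15$ of a Stiefel curve can be replaced by one on the manifold, of proportional degree. The replacement satisfies the same Lagrange and Hermite conditions, and its pointwise error is larger by a factor that tends to one with the error. The curve need not be smooth or lie in a chart. The proof is an existence proof, and $C$ is large.
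\end{abstract}

\section{Introduction}

Curves on the Stiefel manifold $\St(n,p)=\{U\in\R^{n\times p}:U^TU=I_p\}$ describe parameter-dependent orthonormal bases, such as those of model reduction. Given values, and possibly derivatives, of a curve $F$, one looks for an interpolant that stays on the manifold, has a simple formula, and is as accurate as the interpolant obtained by ignoring the constraint.

The usual approach works in local coordinates. Error bounds for normal coordinates are given in \cite{Z20}, and a high-order method for subspaces is studied in \cite{Niu}. Jensen and Zimmermann \cite{JZ} consider the Cayley retraction and the polar-light retraction of \cite{JZpl}, both of which have closed-form inverses. They prove that the coordinate error at any parameter value is amplified by an asymptotic factor of at most $2$ and $3$, respectively. The data must lie in one chart, whose conditioning can be arbitrarily bad. Alternatively, one can interpolate in $\R^{n\times p}$ and take the polar factor \cite{GL}. This needs no chart, but the interpolant then contains an inverse matrix square root.

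The simplest outcome would be a trigonometric polynomial that lies on the manifold. Such curves are the paraunitary matrices of filter bank theory \cite{Vai}, and they also underlie quantum signal processing \cite{Haah}. They are dense among the loops in a compact semisimple group \cite{PS}, and Lawton \cite{Law} combined density with Hermite interpolation. For $SU(n)$-valued loops of H\"older smoothness $\alpha$, Oswald and Shingel obtained the rate $N^{-\alpha/(1+\alpha)}$ for $\alpha>\frac12$ \cite{OS1}, and $N^{-\alpha+\epsilon}$ for $\alpha>1$ and any $\epsilon>0$ \cite{OS2}. Shingel \cite{Sh} treated $SO(n)$. These are asymptotic statements about smooth loops. They do not compare the constrained error with that of a given Euclidean interpolant, which is the kind of bound that \cite{JZ} provides for charts.

\textit{Original contribution.} We prove such a comparison for polynomial curves, globally and at every parameter value. Let $n\ge3$, let $F$ take values in $\St(n,p)$, and let $P$ be any real trigonometric polynomial of degree $N$ with $\|P(t)-F(t)\|_2\le\frac15$ for all $t$. Then there is a trigonometric polynomial $U$ with values in $\St(n,p)$ and degree at most $c(p)N$ such that
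\begin{equation}\label{eq:intro}
 \|U(t)-F(t)\|_F\le\bigl(1+\|P(t)-F(t)\|_2\bigr)\,\|P(t)-F(t)\|_F\qquad\text{for every }t .
\end{equation}
The factor $c(p)$ is at most exponential in $p$ and is independent of $n$, $N$, $F$ and $P$. Since \eqref{eq:intro} holds pointwise, $U$ inherits every interpolation condition of $P$, at arbitrary nodes and of arbitrary order. It also follows that constrained and unconstrained best approximation are equivalent for every continuous loop, up to a constant factor in the degree.

The underlying result, Theorem~\ref{thm:main}, is a stability theorem: a nearly paraunitary polynomial is pointwise close to an exactly paraunitary one of proportional degree. For fixed $N$, the {\L}ojasiewicz inequality gives a H\"older bound in the uniform norm, with an exponent and a constant that may depend on $N$ and $n$. We are not aware of an earlier pointwise bound that is uniform in the degree.

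Several tools are classical. If rows may be appended to $P$, orthonormality can be restored by a Newton--Schulz step followed by a Fej\'er--Riesz factorization; completions of this kind are standard in quantum signal processing \cite{Haah}. The difficulty is to stay in $\R^{n\times p}$. We do so by solving a quadratic equation at the complex zeros of an auxiliary polynomial. These zeros are separated by a multiscale version of Donaldson's coloring argument \cite{Don}, together with a quantitative Sard estimate in the spirit of Yomdin \cite{Yom}. The solutions are then interpolated by the $\bar\partial$-method of H\"ormander \cite{Hor} and Berenstein and Taylor \cite{BT}. We prove the versions that are needed.

\textit{Organization:} Section~\ref{sec:back} collects facts on the polar decomposition and on trigonometric polynomials. Section~\ref{sec:main} contains the construction and the main theorem. Interpolation and best approximation are treated in Section~\ref{sec:herm}, and Section~\ref{sec:concl} lists limitations and open questions.

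\section{Background}\label{sec:back}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm of a vector, and $\|f\|_\infty=\sup_{t\in\R}\|f(t)\|_2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The notation $f=O(g)$ means that $\|f(t)\|_2\le C|g(t)|$ for all real $t$. We identify $\R^2$ with $\C$ and write $\Rot(a)$ for the real $(2\times2)$ matrix of multiplication by $a\in\C$.

\subsection{The Stiefel manifold and the polar decomposition}

A matrix $P\in\R^{n\times p}$ has the \emph{defect} $\Delta=I_p-P^TP$. If $\|\Delta\|_2<1$, its polar factor is $Q=P(I_p-\Delta)^{-1/2}\in\St(n,p)$. As in \cite{BB}, we approximate $(1-x)^{-1/2}$ by its Taylor polynomials
\[
 q_m(x)=\sum_{j=0}^{m-1}\binom{2j}{j}\Bigl(\frac x4\Bigr)^j .
\]
The polynomial $1-(1-x)q_m(x)^2$ is divisible by $x^m$.

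\begin{lemma}\label{lem:polar}
Let $\delta=\|\Delta\|_2\le\frac12$, and let $\sigma_p$ be the smallest singular value of $P$.
\begin{enumerate}
\item For $m\ge2$, the matrix $P_m=Pq_m(\Delta)$ satisfies $\|P_m-Q\|_2\le2\delta^m$ and $\|I_p-P_m^TP_m\|_2\le3\delta^m$.
\item Every $F\in\St(n,p)$ satisfies $\|Q-F\|_F\le\sigma_p^{-1/2}\|P-F\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Taylor coefficients of positive index are at most $\frac12$, so $|(1-x)^{-1/2}-q_m(x)|\le|x|^m$ for $|x|\le\frac12$. Hence $P_m=Q(I_p+S)$ with $S$ symmetric and $\|S\|_2\le\sqrt{3/2}\,\delta^m$. This gives the first claim. For the second, write $P=QH$. Expanding both sides shows that
\[
 \|P-F\|_F^2=\|H-I_p\|_F^2+\tr\bigl((Q-F)H(Q-F)^T\bigr),
\]
and $H\succeq\sigma_pI_p$.
\end{proof}

The lemma holds for complex matrices as well, with conjugate transposes.

\subsection{Trigonometric polynomials}

Let $\T_N$ be the set of scalar, vector or matrix functions $f(t)=\sum_{|j|\le N}f_je^{ijt}$. We assume $N\ge1$ and call $f$ \emph{real} if it is real on $\R$. Polynomials are also evaluated at complex points $\zeta=t+iy$, and \emph{periodic} means invariant under $\zeta\mapsto\zeta+2\pi$. For scalar $f$ we put $f^\sharp(\zeta)=\overline{f(\bar\zeta)}$, so that $ff^\sharp=|f|^2$ on $\R$.

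Bernstein's inequality \cite{DL} states that a scalar $f\in\T_N$ satisfies
\begin{equation}\label{eq:bern}
 |f^{(j)}(\zeta)|\le N^je^{N|y|}\|f\|_\infty,\qquad j\ge0 .
\end{equation}
Conversely, an entire periodic function bounded by a multiple of $e^{N|y|}$ belongs to $\T_N$. The Fej\'er--Riesz theorem states that a scalar $f\in\T_N$ with $f\ge0$ on $\R$ equals $gg^\sharp$ for some $g\in\T_N$.

The following completion lemma is well known \cite{LLS,Vai}.

\begin{lemma}\label{lem:complete}
Let $u\in\T_N$ take values in the unit sphere of $\R^n$ (of $\C^n$). Then $u$ is the first column of some $G\in\T_N$ with values in $O(n)$ (in $U(n)$).
\end{lemma}

\begin{proof}
Let $u$ be real with $u_N\ne0$. The two highest coefficients of $u^Tu=1$ give $u_N^Tu_N=u_N^Tu_{N-1}=0$. If $\Pi$ is the orthogonal projection onto $\C u_N$, then $\Pi\bar\Pi=0$, and
\[
 D(t)=e^{-it}\Pi+e^{it}\bar\Pi+(I-\Pi-\bar\Pi)
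\]
is real orthogonal. The two relations show that $Du$ has degree at most $N-1$. After at most $N$ such steps the vector is constant, and the claim follows.

In the complex case, $e^{iNt}u$ is a polynomial in $e^{it}$ of degree at most $2N$. Unless it is constant, its leading coefficient is orthogonal to its constant term. With $\Pi$ the projection onto the leading coefficient, the factor $e^{-it}\Pi+I-\Pi$ lowers the degree by one. We repeat this step, invert the factors, and multiply by $e^{-iNt}$.
\end{proof}

\subsection{From smooth functions to polynomials}

The next lemma replaces a smooth function by a polynomial without changing its values at the zeros of a given polynomial $w$.

\begin{lemma}\label{lem:dbar}
Let $w\in\T_N$ be scalar, and let $f,\varphi$ be smooth periodic functions on $\C$ with
\[
 \bar\partial f=w\varphi,\qquad |f(\zeta)|\le Ae^{N|y|},\qquad|\varphi(\zeta)|\le ANe^{N|y|}.
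\]
Then there is $r\in\T_{4N}$ such that $|r(\zeta)-f(\zeta)|\le CA\,|w(\zeta)|\,e^{3N|y|}$ for all $\zeta\in\C$.
\end{lemma}

\begin{proof}
The periodic function
\[
 H(\zeta)=\tfrac12\cot(\zeta/2)\Bigl(\frac{\sin(N\zeta/2)}{N\sin(\zeta/2)}\Bigr)^2
\]
has simple poles of residue $1$ at $2\pi\mathbb Z$ and no others. For $|t|\le\pi$ we have $|\cos(\zeta/2)|/|\sin(\zeta/2)|^3\le C|\zeta|^{-3}$ and $|\sin(N\zeta/2)|\le e^{N|y|/2}\min\{1,N|\zeta|\}$. Hence
\[
 |H(\zeta)|\le Ce^{N|y|}k(\zeta),\qquad k(\zeta)=\min\{|\zeta|^{-1},N^{-2}|\zeta|^{-3}\},
\]
and the area integral of $k$ over $\C$ is $4\pi/N$. With $\sigma(\omega)=\operatorname{sign}\operatorname{Im}\omega$, define
\[
 \rho(\zeta)=\frac1\pi\int_{\C/2\pi\mathbb Z}H(\zeta-\omega)\,e^{-2iN\sigma(\omega)(\zeta-\omega)}\varphi(\omega)\,d\mathrm{Area}(\omega).
\]
The exponential factor has modulus at most $e^{2N|y|-2N|\operatorname{Im}\omega|}$. The integrand is therefore bounded by $CANe^{3N|y|}k(\zeta-\omega)$, and $|\rho(\zeta)|\le CAe^{3N|y|}$.

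For fixed $\omega$, the kernel is meromorphic in $\zeta$, with a single pole of residue $1$ at $\omega$ modulo $2\pi$. Thus $\bar\partial\rho=\varphi$ in the sense of distributions. By Weyl's lemma, $r=f-w\rho$ is entire. It is periodic and bounded by a multiple of $e^{4N|y|}$, so $r\in\T_{4N}$.
\end{proof}

For later use, we fix a smooth function $\theta:\C\to[0,1]$ with $\theta(z)=1$ for $|z|\le\frac12$ and $\theta(z)=0$ for $|z|\ge1$.

\section{Error analysis for polynomial orthonormalization}\label{sec:main}

Most of the work concerns a single column $P$, whose defect $\Delta=1-|P|^2$ is a scalar polynomial. We combine the first two entries of $P$ into a complex polynomial $a$ and proceed as follows.
\begin{enumerate}
\item Perturb $a$ by a multiple of $\Delta$, so that the complex zeros of $w=aa^\sharp$ are quantitatively simple wherever $\Delta\ne0$.
\item Correct the remaining entries so that the defect becomes divisible by $w$. It can then be absorbed by multiplying $a$ with a Fej\'er--Riesz factor.
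\item Remove the phase of this factor by a polynomial rotation.
\end{enumerate}
Each perturbation, and the error of the last step, is bounded pointwise by a multiple of $|\Delta(t)|$.

\subsection{Separating the zeros}

\begin{lemma}\label{lem:trans}
There is an absolute integer $m\ge1$ with the following property. Let $a,\Delta\in\T_N$ be scalar, with $\Delta$ real, $\|a\|_\infty\le2$ and $\|\Delta\|_\infty\le1$. Put
\[
 \mu(\zeta)=\tfrac12\min\{1,|\Delta(\zeta)|\}\,e^{-N|y|}.
\]
Then there is $u\in\T_N$ with $\|u\|_\infty\le1$ such that $w=(a+\Delta u)(a+\Delta u)^\sharp$ satisfies
\begin{equation}\label{eq:trans}
 |w(\zeta)|+N^{-1}|w'(\zeta)|\ge\mu(\zeta)^m\qquad\text{for all }\zeta\in\C .
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\T_N$ with $\|u\|_\infty\le1$, denote the left side of \eqref{eq:trans} by $\Phi_u(\zeta)$. Both $\Phi_u$ and $\mu$ are invariant under $\zeta\mapsto\bar\zeta$. Let $0<\eps\le\eps_0$, where $\eps_0\le\frac18$ is a small absolute constant fixed in Step 2, and put $Z_\eps=\{\zeta:\mu(\zeta)\ge\eps\}$. On $Z_\eps$ we have $|\Delta|\ge2\eps$ and $e^{N|y|}\le1/\eps$. Therefore \eqref{eq:bern} gives, for $\zeta\in Z_\eps$,
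\begin{equation}\label{eq:stab}
 |\Phi_u(\zeta)-\Phi_{\tilde u}(\zeta)|
 \le C\eps^{-3}\max_{\{\zeta,\bar\zeta\}}\bigl(|u-\tilde u|+N^{-1}|u'-\tilde u'|\bigr)
 \le\eps^{-5}\|u-\tilde u\|_\infty .
\end{equation}
For an interval $I$, let $Z_\eps(I)$ be the set of points of $Z_\eps$ with real part in $I$.

\smallskip
\emph{Step 1: one interval.} We claim that there is an absolute integer $L$ with the following property. If $\|u\|_\infty\le\frac12$, $0<r\le\eps$ and $|I|\le1/(N\eps)$, then some constant $\gamma\in\C$ with $|\gamma|\le r$ satisfies
\begin{equation}\label{eq:local}
 \Phi_{u+\gamma}\ge r^L\qquad\text{on }Z_\eps(I).
\end{equation}
In this step, lengths and derivatives refer to the variable $N\zeta$, and $X=O_*(Y)$ means $|X|\le r^{-C}Y$. Let $h=r^A$ with a large absolute integer $A$. The constants in $O_*$ do not depend on $A$.

Cover $Z_\eps(I)$ by $O_*(h^{-2})$ squares of side $h$, and fix a point $\zeta_0\in Z_\eps(I)$ in each. On each square and on its mirror image, $|\Delta|\ge\eps$. There the function $\psi=a/\Delta+u$ is holomorphic, and $\psi,\psi',\psi''=O_*(1)$.

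Call $\gamma$ \emph{bad} if $|\gamma|\le r$ and $\Phi_{u+\gamma}(\zeta)\le h^8$ for some $\zeta\in Z_\eps(I)$. At such a point,
\[
 g=(\psi+\gamma)(\psi^\sharp+\bar\gamma)=w/\Delta^2\qquad\text{satisfies}\qquad |g|+|g'|=O_*(h^8).
\]
Since $|g(\zeta)|=|\psi(\zeta)+\gamma|\,|\psi(\bar\zeta)+\gamma|$, we may assume, after interchanging $\zeta$ and $\bar\zeta$, that $\psi(\zeta)+\gamma=O_*(h^4)$. The bound on $g'$ now gives $|\psi'(\zeta)|\,|\psi(\bar\zeta)+\gamma|=O_*(h^4)$. One of these two factors is $O_*(h^2)$.

If $\psi'(\zeta)=O_*(h^2)$, then $\psi'=O_*(h)$ on the square containing $\zeta$. Hence $\gamma$ lies in a disk of radius $O_*(h^2)$ about $-\psi(\zeta_0)$.

If $\psi(\bar\zeta)+\gamma=O_*(h^2)$, put $v=\zeta-\zeta_0$, $\alpha=\psi'(\zeta_0)$ and $\beta=\psi'(\bar\zeta_0)$. Then
\[
 -\gamma=\psi(\zeta_0)+\alpha v+O_*(h^2)=\psi(\bar\zeta_0)+\beta\bar v+O_*(h^2).
\]
For $\alpha=0$ we are in the same disk as before. Otherwise, the real-linear map $v\mapsto\alpha v-\beta\bar v$ has norm $|\alpha|+|\beta|\ge|\alpha|$. So $v$ lies in a fixed strip of width $O_*(h^2)/|\alpha|$, and $\alpha v$ lies in a fixed strip of width $O_*(h^2)$. As $\alpha v=O_*(h)$, the number $\gamma$ lies in a rectangle of area $O_*(h^3)$ that depends only on the square.

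Summing over the squares, the bad set has area $O_*(h)$. This is less than $\pi r^2$ when $A$ is large, which proves \eqref{eq:local} with $L=8A$.

\smallskip
\emph{Step 2: one scale.} Put $s=(2L+6)L+1$. We claim that, for $\eps_0$ small and $\|u\|_\infty\le\frac14$, there is $v\in\T_N$ with
\begin{equation}\label{eq:scale}
 \|v\|_\infty\le\eps\qquad\text{and}\qquad\Phi_{u+v}\ge\eps^s\quad\text{on }Z_\eps .
\end{equation}
If $2\pi N\eps\le1$, apply Step 1 to a whole period with $r=\eps^2$. Otherwise $N\ge s$, provided that $\eps_0$ is small. Divide the circle into $2\lceil\pi N\eps\rceil$ consecutive arcs $I_j$ of equal length $d$, so that $\frac1{2N\eps}\le d\le\frac1{N\eps}$. Let $\tilde I_j$ be the concentric arc of length $2d$. The arcs $\tilde I_j$ with $j$ even partition the circle, and so do those with $j$ odd.

We use the Jackson kernel
\[
 \kappa(\zeta)=\kappa_0\Bigl(\frac{\sin(M\zeta/2)}{M\sin(\zeta/2)}\Bigr)^{2s},\qquad M=\lfloor N/s\rfloor,\qquad\int_0^{2\pi}\kappa(t)\,dt=1 .
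\]
It belongs to $\T_N$ and is nonnegative on $\R$, so $\kappa_0=\kappa(0)\le(2N+1)/(2\pi)\le N$. Since $|\sin(\zeta/2)|\ge|t|/\pi$ for $|t|\le\pi$, we have $|\kappa(\zeta)|\le CNe^{N|y|}(N|t|)^{-2s}$ there.

For each even $j$, let $\gamma_j$ be given by Step 1 for $u$, $I_j$ and $r=\eps^2$. Let $v_1$ be the convolution of $\kappa$ with the step function that equals $\gamma_j$ on $\tilde I_j$. Then $v_1\in\T_N$ and $\|v_1\|_\infty\le\eps^2$. If $\zeta$ is within $1/N$ of $Z_\eps(I_j)$, its real part has distance at least $d/4$ from the complement of $\tilde I_j$. Hence
\[
 |v_1(\zeta)-\gamma_j|\le2\int_{d/4\le|\tau|\le\pi}|\kappa(\tau+iy)|\,d\tau\le C\eps^{2s-2}.
\]
Cauchy's estimate gives the same bound for $|v_1'|/N$ on $Z_\eps(I_j)$. By the first inequality in \eqref{eq:stab}, $\Phi_{u+v_1}$ and $\Phi_{u+\gamma_j}$ differ there by at most $C\eps^{2s-5}$. This is at most $\eps^s$ when $\eps_0$ is small. Thus $\Phi_{u+v_1}\ge\eps^{2L}-\eps^s$ over the even arcs.

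Repeat the construction on the odd arcs, with $u+v_1$ in place of $u$ and $r=\eps^{2L+6}$. This gives $v_2$ with $\|v_2\|_\infty\le\eps^{2L+6}$. For $v=v_1+v_2$ we obtain $\Phi_{u+v}\ge\eps^{s-1}-\eps^s$ over the odd arcs. Over the even arcs, \eqref{eq:stab} gives $\Phi_{u+v}\ge\eps^{2L}-\eps^s-\eps^{2L+1}$. Both bounds are at least $\eps^s$, which proves \eqref{eq:scale}.

\smallskip
\emph{Step 3: all scales.} Put $\eps_{k+1}=\eps_k^{s+7}$. Starting from $u=0$, apply \eqref{eq:scale} successively with $\eps=\eps_0,\eps_1,\dots$, and let $u$ be the sum of all increments. The series converges in $\T_N$, and its partial sums have norm at most $2\eps_0\le\frac14$. The increments after stage $k$ have total norm at most $2\eps_k^{s+7}$. By \eqref{eq:stab},
\[
 \Phi_u\ge\eps_k^s-2\eps_k^{s+2}\ge\eps_k^{s+1}\qquad\text{on }Z_{\eps_k}.
\]
Given $\zeta$ with $\mu(\zeta)>0$, take the least $k$ with $\mu(\zeta)\ge\eps_k$. If $k\ge1$, then $\eps_k\ge\mu(\zeta)^{s+7}$. If $k=0$, then $\eps_0\ge\mu(\zeta)^{\log_2(1/\eps_0)}$, because $\mu\le\frac12$. In both cases \eqref{eq:trans} holds with an absolute $m$.
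\end{proof}

\subsection{Plane rotations}

A polynomial rotation of the plane has constant angular velocity. With a third coordinate available, much more general plane rotations can be approximated.

\begin{lemma}\label{lem:rot}
There is an absolute $c_1>0$ with the following property. Let $a\in\T_N$ be scalar, let $\Delta=1-aa^\sharp$, and assume $\|\Delta\|_\infty\le c_1$. Then there is $G\in\T_{CN}$ with values in $SO(3)$ such that
\[
 G=\diag(\Rot(a),1)+O(\Delta).
\]
\end{lemma}

\begin{proof}
The rotation $\diag(\Rot(e^{it}),1)$ is itself a polynomial. After multiplying $a$ by $e^{it}$ if necessary, we may therefore assume that its winding number is even. Take $c_1\le\frac18$, and let $\Omega$ be the component of $\{\zeta\in\C:|\Delta(\zeta)|<\frac12\}$ that contains $\R$. It is periodic, and it is simply connected by the maximum principle. The function $a$ has no zeros in $\Omega$. So it has a holomorphic square root there, which is periodic because the winding number is even.

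Put $f=\theta(4\Delta)\sqrt a$ on $\Omega$ and $f=0$ elsewhere. This function is smooth, and $|\Delta|\ge\frac18$ on the support of $\bar\partial f$. By \eqref{eq:bern}, we have $\bar\partial f=\Delta\varphi$ with $|f|+|\varphi|/N\le Ce^{CN|y|}$. Lemma~\ref{lem:dbar}, with $CN$ in place of $N$, yields $h\in\T_{CN}$ with $h=\sqrt a+O(\Delta)$ on $\R$.

The polynomial $D=1-hh^\sharp$ is $O(\Delta)$. For small $c_1$, the Fej\'er--Riesz theorem gives $g\in\T_{CN}$ with $gg^\sharp=(3+D)/4$. The identity
\[
 (1-D)(1+D/2)^2+D^2(3+D)/4=1
\]
shows that $q=h(1+D/2)+Dg\,\mathbf j$ is a unit quaternion for all real $t$. Moreover, $q=\sqrt a+O(\Delta)$. Let $G$ be the matrix of $v\mapsto qv\bar q$ on the pure quaternions, in the basis $\mathbf j,\mathbf k,\mathbf i$. It is a polynomial with values in $SO(3)$. Replacing $q$ by $\sqrt a$ turns this matrix into $\diag(\Rot(a),|a|)$, and $|a|=1+O(\Delta)$.
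\end{proof}

\subsection{Unit vectors}

\begin{lemma}\label{lem:sphere}
There is an absolute $c_2>0$ with the following property. Let $n\ge3$, let $P\in\T_N$ take values in $\R^n$, and assume that $\Delta=1-P^TP$ satisfies $\|\Delta\|_\infty\le c_2$. Then there is a real $U\in\T_{CN}$ with $U^TU=1$ and $U=P+O(\Delta)$.
\end{lemma}

\begin{proof}
We may assume $\Delta\not\equiv0$ and, after doubling $N$, that $\Delta\in\T_N$. Write $P=(a,x,z)$ with values in $\C\times\R\times\R^{n-3}$. Take $u$, $m$ and $\mu$ from Lemma~\ref{lem:trans}, and put
\[
 b=a+\Delta u,\qquad w=bb^\sharp,\qquad j=2m+1,\qquad K=2(j+3m+8).
\]
The defect $\tilde\Delta$ of $(b,x,z)$ is $\Delta$ times a polynomial of norm at most $C$. Hence $\lambda=q_K(\tilde\Delta)$ satisfies $\lambda=1+O(\Delta)$ and
\begin{equation}\label{eq:scaled}
 1-\lambda^2(w+x^2+z^Tz)=\Delta^Kg ,
\end{equation}
where $\lambda,g\in\T_{CN}$ are real and $\|g\|_\infty\le C$. We look for a real polynomial $\xi=\Delta^jr$ such that $w$ divides
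\begin{equation}\label{eq:T}
 T=\Delta^Kg-2\lambda x\,\xi-\xi^2 .
\end{equation}

\smallskip
\emph{Values at the zeros of $w$.} Let $W$ be the set of zeros $\omega\in\C$ of $w$ with $\Delta(\omega)\ne0$, and write $\mu_\omega=\mu(\omega)$. By \eqref{eq:trans}, $|w'(\omega)|\ge N\mu_\omega^m$, so these zeros are simple. They are not real, because $w\ge0$ on $\R$, and they come in conjugate pairs.

At $\omega\in W$, the condition $T(\omega)=0$ is a quadratic equation for $\xi(\omega)$. The product of its roots is $-\Delta(\omega)^Kg(\omega)$, so one root $\xi_\omega$ has modulus at most $|\Delta(\omega)^Kg(\omega)|^{1/2}$. We choose these roots periodically and with $\xi_{\bar\omega}=\overline{\xi_\omega}$. Since $|\Delta|\le2\mu e^{2N|y|}$, the numbers $v_\omega=\xi_\omega/\Delta(\omega)^j$ satisfy
\begin{equation}\label{eq:v}
 |v_\omega|\le C\mu_\omega^{3m+8}e^{CN|\operatorname{Im}\omega|}.
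\end{equation}

\smallskip
\emph{Interpolation of these values.} We have $w\in\T_{4N}$ and $\|w\|_\infty\le9$. By \eqref{eq:bern}, $|w''|\le CN^2\mu_\omega^{-4}$ within distance $1/N$ of $\omega$. Put $R_\omega=c\mu_\omega^{m+4}/N$ with a small absolute $c$. Taylor's formula gives
\begin{equation}\label{eq:sep}
 |w(\zeta)|\ge\tfrac12N\mu_\omega^m|\zeta-\omega|\qquad\text{for }|\zeta-\omega|\le2R_\omega .
\end{equation}
In particular, the closed disks of radius $R_\omega$ about the points of $W$ are disjoint. Define the smooth periodic function
\[
 f(\zeta)=\sum_{\omega\in W}v_\omega\,\theta\bigl((\zeta-\omega)/R_\omega\bigr).
\]
Then $\bar\partial f$ is supported in the annuli $R_\omega/2\le|\zeta-\omega|\le R_\omega$. There, \eqref{eq:v} and \eqref{eq:sep} give
\[
 \Bigl|\frac{\bar\partial f}{w}\Bigr|\le\frac{C|v_\omega|}{N\mu_\omega^mR_\omega^2}\le CNe^{CN|y|}.
\]
Also $|f|\le Ce^{CN|y|}$. Lemma~\ref{lem:dbar} provides $r\in\T_{CN}$ with $\|r\|_\infty\le C$ and $r(\omega)=v_\omega$ on $W$. Replacing $r$ by $(r+r^\sharp)/2$ preserves these properties and makes $r$ real.

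\smallskip
\emph{Division.} With $\xi=\Delta^jr$, the polynomial $T$ vanishes on $W$. It is also $\Delta^j$ times a polynomial of norm at most $C$. At a zero of $\Delta$ of order $\nu\ge1$, inequality \eqref{eq:trans} shows that $w$ vanishes to order at most $m\nu+1\le j\nu$. Hence $w$ divides $T$ as a Laurent polynomial in $e^{i\zeta}$, and $T/w$ is a real element of $\T_{CN}$.

On $\R$ we have $w=|b|^2$, so $|w|+|w'|/N\le C\sqrt w$. Now \eqref{eq:trans} gives $w\ge c|\Delta|^{2m}$, and therefore $T/w=O(\Delta^{j-2m})=O(\Delta)$.

\smallskip
\emph{Factorization.} The polynomial $S=\lambda^2+T/w$ is $1+O(\Delta)$, and so it is positive for small $c_2$. Write $S=\alpha\alpha^\sharp$ with $\alpha\in\T_{CN}$, and put
\[
 U_0=(\alpha b,\ \lambda x+\xi,\ \lambda z).
\]
By \eqref{eq:scaled} and \eqref{eq:T}, we have on $\R$
\[
 |U_0|^2=\lambda^2w+T+(\lambda x+\xi)^2+\lambda^2z^Tz=1,\qquad U_0=(\alpha a,x,z)+O(\Delta).
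\]
For small $c_2$, Lemma~\ref{lem:rot} applies to $\alpha^\sharp$, whose defect is $1-S=O(\Delta)$. With the resulting $G$, the unit vector $U=\diag(G,I_{n-3})U_0$ satisfies
\[
 U=(Sa,x,z)+O(\Delta)=P+O(\Delta).
\]
None of the constants depends on $n$.
\end{proof}

\subsection{From unit vectors to frames}

For a matrix polynomial $P$, let $\delta(t)=\|I_p-P(t)^TP(t)\|_2$.

\begin{proposition}\label{prop:frames}
There is an absolute integer $C_1$ with the following property. Let $n\ge3$ and $1\le p\le n$, and let $P\in\T_N$ be a real $(n\times p)$ polynomial with $\delta(t)\le C_1^{-p}$ for all $t$. Then there is $U\in\T_{C_1^pN}$ with values in $\St(n,p)$ and $\|U(t)-P(t)\|_F\le C_1^p\,\delta(t)$ for all $t$.
\end{proposition}

\begin{proof}
We use induction on $p$, with $C_1$ large compared with the constants of the preceding lemmas. The case $p=1$ is Lemma~\ref{lem:sphere}.

For $p\ge2$, write $P=[\,P_1\ \ P_2\,]$, where $P_1$ is the first column. Lemma~\ref{lem:sphere} gives a unit vector $u=P_1+O(\delta)$, and Lemma~\ref{lem:complete} completes it to an orthogonal $G\in\T_{CN}$. Then $G^TP_1$ is the first unit vector up to $O(\delta)$. The first row of $G^TP_2$ is
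\[
 \rho^T=P_1^TP_2+(u-P_1)^TP_2=O(\delta).
\]
Let $\tilde P\in\T_{CN}$ consist of the remaining rows of $G^TP_2$. We obtain
\[
 \|G^TP-\diag(1,\tilde P)\|_F\le C\delta,\qquad I-\tilde P^T\tilde P=I-P_2^TP_2+\rho\rho^T .
\]
The defect of $\tilde P$ thus has norm at most $\delta+C\delta^2\le2\delta$.

If $n\ge4$, the induction hypothesis applies to $\tilde P$ and gives $\tilde U$. Then $U=G\diag(1,\tilde U)$ has degree at most $CN+C_1^{p-1}CN$ and error at most $(C+2C_1^{p-1})\delta$, as required.

If $n=3$, the first column of $\tilde P$ is a complex polynomial $a$ with $1-|a|^2=O(\delta)$. Lemma~\ref{lem:rot}, with the coordinates permuted, gives an orthogonal polynomial $\tilde G=\diag(1,\Rot(a))+O(\delta)$. For $p=2$, take the first two columns of $G\tilde G$. For $p=3$, the second column of $\tilde P$ is $\pm ia+O(\delta)$. The sign is that of $\det\tilde P$, which is constant, and we take $U=G\tilde G\diag(1,1,\pm1)$.
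\end{proof}

The main theorem follows by reducing the defect beforehand.

\begin{theorem}\label{thm:main}
There is an absolute integer $C_0$ with the following property. Let $n\ge3$ and $1\le p\le n$, and let $P\in\T_N$ be a real $(n\times p)$ polynomial with $\delta(t)\le\frac12$ for all $t$. Let $Q(t)$ be the polar factor of $P(t)$. Then for every integer $k\ge1$ there is a real trigonometric polynomial $U$ of degree at most $C_0^p\,kN$ such that
\[
 U(t)^TU(t)=I_p\qquad\text{and}\qquad\|U(t)-Q(t)\|_F\le\delta(t)^k\qquad\text{for all }t\in\R .
\]
The same statement holds for complex matrices, with conjugate transposes, whenever $1\le p<n$.
\end{theorem}

\begin{proof}
Let $m_0$ be the least integer with $2^{m_0}\ge3C_1^p+2\sqrt p$, so that $m_0\le Cp$, and put $m=k+m_0$. By Lemma~\ref{lem:polar}, the polynomial $P_m=Pq_m(I_p-P^TP)\in\T_{2mN}$ has a defect of norm at most $3\delta(t)^m\le C_1^{-p}$. Proposition~\ref{prop:frames} gives $U$ of degree at most $2C_1^pmN\le C_0^pkN$ with
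\[
 \|U-Q\|_F\le\|U-P_m\|_F+\|P_m-Q\|_F\le(3C_1^p+2\sqrt p)\,\delta^m\le\delta^k .
\]
In the complex case, apply Lemma~\ref{lem:sphere} in $\C^n=\R^{2n}$ and use the complex part of Lemma~\ref{lem:complete}. The induction in Proposition~\ref{prop:frames} preserves the condition $p<n$. Every column that it treats therefore has at least four real entries, and no special case arises.
\end{proof}

\begin{remark}
The restrictions on the dimensions cannot be dropped. A polynomial with values in the unit circle is a monomial. The polynomial $P=1+i\eta\cos t$ has defect at most $\eta^2$, but for small $\eta>0$ its distance from every such monomial is at least $\eta$. So the theorem fails for real frames with $n=2$. Taking determinants shows that it fails for $\diag(P,I_{n-1})$ in the complex case $p=n$.
\end{remark}

\begin{remark}
The order $kN$ is optimal. Take $P=(1,\eta\cos Nt,0,\dots,0)^T$, so that $\delta\le\eta^2$. The first entry of $Q$ is $(1+\eta^2\cos^2Nt)^{-1/2}$. As $\eta\to0$, its Fourier coefficient at frequency $2(k-1)N$ is asymptotic to a nonzero multiple of $\eta^{2(k-1)}$. For small $\eta$, accuracy $\eta^{2k}$ therefore requires degree at least $2(k-1)N$.
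\end{remark}

\section{Hermite interpolation and best approximation}\label{sec:herm}

In this section $n\ge3$, $1\le p\le n$ and $c(p)=6C_0^p$. The three corollaries also hold for complex frames with $1\le p<n$.

\subsection{Hermite interpolation on $\St(n,p)$}

\begin{corollary}\label{cor:interp}
Let $F:\R\to\St(n,p)$ be periodic, and let $P\in\T_N$ be real with $\|P-F\|_\infty\le\frac15$. Then there is $U\in\T_{c(p)N}$ with values in $\St(n,p)$ that satisfies \eqref{eq:intro}. Moreover, if $F$ is $C^r$ near a point $t_0$ and $P^{(j)}(t_0)=F^{(j)}(t_0)$ for $0\le j\le r$, then $U^{(j)}(t_0)=F^{(j)}(t_0)$ for $0\le j\le r$.
\end{corollary}

\begin{proof}
Put $\eta_2=\|P(t)-F(t)\|_2$ and $\eta_F=\|P(t)-F(t)\|_F$. Then $\sigma_p(P(t))\ge1-\eta_2$ and $\delta(t)\le2\eta_2+\eta_2^2\le2.2\,\eta_2\le0.44$. Theorem~\ref{thm:main} with $k=6$ and Lemma~\ref{lem:polar} give
\[
 \|U-F\|_F\le\frac{\eta_F}{\sqrt{1-\eta_2}}+(2.2\,\eta_2)^6\le(1+0.6\,\eta_2)\eta_F+0.4\,\eta_2^2\le(1+\eta_2)\eta_F .
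\]
Under the interpolation conditions, $P-F=o(|t-t_0|^r)$. The same then holds for $U-F$.
\end{proof}

The curve $F$ enters only through the bound $\frac15$. In particular, it may wind around the manifold and leave the domain of any given chart.

For data on an interval, the Euclidean interpolant is usually an algebraic polynomial. An algebraic polynomial curve on $\St(n,p)$ is constant, since it is bounded on $\R$. One scalar square root is enough to overcome this.

\begin{corollary}\label{cor:interval}
Let $F:[-1,1]\to\St(n,p)$, and let $P$ be a real algebraic matrix polynomial of degree at most $N$ with $\|P-F\|_2\le\frac15$ on $[-1,1]$. Then there are algebraic matrix polynomials $A,B$ of degree at most $c(p)N$ such that
\[
 U(t)=A(t)+\sqrt{1-t^2}\,B(t)
\]
lies in $\St(n,p)$ and satisfies \eqref{eq:intro} for all $t\in[-1,1]$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:interp} to $F(\cos\tau)$ and $P(\cos\tau)$. Write the result as $A(\cos\tau)+\sin\tau\,B(\cos\tau)$, and restrict to $\tau\in[0,\pi]$.
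\end{proof}

\subsection{Best approximation on $\St(n,p)$}

For a continuous periodic curve $F$ on $\St(n,p)$, let
\[
 \cE_N(F)=\min_{P\in\T_N}\max_t\|P(t)-F(t)\|_F ,
\]
where $P$ is real. Let $\cE_N^{\St}(F)$ be the same minimum over the polynomials with values in $\St(n,p)$. Clearly $\cE_N(F)\le\cE_N^{\St}(F)$.

\begin{corollary}\label{cor:best}
For every continuous periodic $F:\R\to\St(n,p)$ and every $N\ge1$,
\[
 \cE^{\St}_{c(p)N}(F)\le10\sqrt p\;\cE_N(F).
\]
If $\cE_N(F)\le\frac15$, then $\cE^{\St}_{c(p)N}(F)\le\cE_N(F)+\cE_N(F)^2$.
\end{corollary}

\begin{proof}
The second bound is Corollary~\ref{cor:interp} for a best approximant $P$, and it implies the first when $\cE_N(F)\le\frac15$. Otherwise, any constant curve on $\St(n,p)$ has error at most $2\sqrt p\le10\sqrt p\,\cE_N(F)$.
\end{proof}

Every upper bound for unconstrained uniform approximation thus carries over to $\St(n,p)$ after a rescaling of the degree, with no further dependence on $F$ or $n$. This covers arbitrary moduli of smoothness as well as Gevrey and analytic classes. For $SU(n)$, one approximates the first $n-1$ columns and appends their conjugated cofactors, at the cost of constants depending on $n$. In particular, the losses in the exponents of \cite{OS1,OS2} can be removed.

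\section{Concluding remarks}\label{sec:concl}

We have shown that a trigonometric polynomial in one variable with defect at most $\frac12$ can be orthonormalized within the class of trigonometric polynomials, provided that $n\ge3$ in the real case and $p<n$ in the complex case. The degree grows by a factor independent of $N$ and $n$, and the change at each point is controlled by the defect at that point (Theorem~\ref{thm:main}). Euclidean interpolation error bounds below $\frac15$ then hold on the manifold with an asymptotic amplification factor of one (Corollaries~\ref{cor:interp} and~\ref{cor:interval}).

The result describes what polynomial curves can achieve, and it does not compete with the retractions of \cite{JZ} as a numerical method. Three questions remain open.
\begin{itemize}
\item The factor $C_0^p$ comes from treating one column at a time. We do not know whether the degree has to depend on $p$ at all.
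\item Lemma~\ref{lem:trans} selects its perturbation by an area estimate and leads to a very large $C_0$. A practical algorithm, preferably depending continuously on $P$, would be desirable.
\item The proof uses the Fej\'er--Riesz theorem and the fact that the zeros of $w$ are isolated. It does not extend to several parameters.
\end{itemize}

\end{document}
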